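# Detecting acceleration of unknown shape: the asymptotically minimax test is a break test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for acceleration in global temperature usually commit to a shape, such as a quadratic or a break. We ask which test is best when only the sign of the acceleration is specified, and how much the tests in use give up. Let $D^2$ be the squared distance of a trend from the nearest line over $T$ observations, in units of the long-run error variance. For Gaussian short-memory errors with positive spectral density, we show that the largest power a level-$\alpha$ test can guarantee over all convex trends with $D^2\ge c\sqrt{\log T}$ converges to $\Phi(\lambda c-z_\alpha)$, with an explicit constant $\lambda\approx1.66$. One test attains the limit for every $c$ and $\alpha$, and it is asymptotically unique. It is an exponential average of single-break $t$-statistics, and it keeps its guarantee with an estimated long-run variance, non-trending controls and non-Gaussian linear errors. The theorem holds for a sign restriction on differences of any fixed order. For monotone trends $\lambda\approx1.34$, and under Gaussian white noise the classical likelihood ratio test has a worst-case efficiency of 43%. The results rest on a sharp inequality which identifies the hardest trends as sequences of equally weak breaks.

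## 1 Introduction

Recent studies disagree on whether global warming has accelerated [5, 11]. Vera-Valdés [19] asks when acceleration becomes detectable and how much this depends on the test. That paper proves that break tests also reject under smooth curvature, so that the date they return need not mark an event, and it tests instead for linearithmic, quadratic and power-law trends. Its definition of acceleration, however, is simply a positive second derivative. To know what is detectable under that definition, one must compare all tests over all convex trends.

The corresponding problem for the first derivative is a classical one. Bartholomew [4] derived the likelihood ratio test of a constant mean against a monotone one. Abelson and Tukey [1] found the test with the best worst-case power among linear contrasts. Both were later adapted to time series [7, 21], and Meyer [16] treated the likelihood ratio test against convexity. The sharpest result over all tests that we know of is due to Wei, Wainwright and Guntuboyina [20]. They show that the smallest detectable squared distance for monotone trends is of order $\sqrt{\log T}$, and that the likelihood ratio test attains this order. Their general bound, combined with [6], gives the same sufficient order for convex trends. These results hold up to unspecified constants, and so determine neither the best power nor the best test.

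We determine both, asymptotically, for monotone trends, convex trends and all higher orders. The optimal test is not the likelihood ratio test. It averages the likelihood ratios of models with a *single break*, with break dates weighted uniformly in log-odds and with one particular break size. The sensitivity of break statistics to curvature, which makes them unreliable for dating, thus yields the best guarantee for detection.

Averaging over break dates goes back to Chernoff and Zacks [9], and Andrews and Ploberger [3] showed that exponential averages maximise weighted average power against one break. Our alternative instead has as many free parameters as observations. We follow the strategy of Ingster and Suslina [14], who obtain sharp power bounds by minimising a chi-square distance over priors. Their sequence models have independent coordinates, whereas break regressors are strongly correlated. The new step is an inequality that solves the correlated extremal problem exactly. All proofs are in the Supplementary Material (SM).

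## 2 Methods

### 2.1 Trend specifications

We observe
$$x_t=h_t+\gamma'z_t+\varepsilon_t,\qquad t=1,\dots,T,$$
where $h$ is the trend and $z_t$ is a vector of controls. Fix an integer $k\ge1$, and let $\Delta^kh\in\mathbb R^{T-k}$ be the vector of $k$th forward differences. We test $\Delta^kh=0$ against $\Delta^kh\ge0$. For $k=1$ this is a test for warming, and for $k=2$ it is a test for acceleration.

A tilde denotes the residual from least squares on the polynomials of degree less than $k$. With $\omega^2$ the long-run variance of the errors, put
$$D(h)=\|\tilde h\|/\omega,\qquad \mathcal A_T(c)=\{h:\ \Delta^kh\ge0,\ D(h)^2\ge c\sqrt{\log T}\},$$
where $\|\cdot\|$ is the Euclidean norm. The *guaranteed power* of a test $\varphi$ is
$$\beta_T(\varphi,c)=\inf_{h\in\mathcal A_T(c),\ \gamma}E_{h,\gamma}\,\varphi .$$

The break regressors are
$$f_j(t)=\binom{t-j-1}{k-1}\mathbf 1\{t>j\},\qquad e_j=\tilde f_j/\|\tilde f_j\|,\qquad j=1,\dots,T-k.$$
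They are level shifts for $k=1$ and slope changes for $k=2$. Every $h$ equals $\sum_j(\Delta^kh)_jf_j$ plus a polynomial of degree less than $k$. Hence $\Delta^kh\ge0$ exactly when $\tilde h$ is a nonnegative combination of the $e_j$.

### 2.2 Controls and estimation

**Assumption 1.** $\varepsilon_t=\sum_{i\ge0}\pi_i\zeta_{t-i}$, where the $\zeta_t$ are i.i.d. with mean zero, unit variance and finite fourth moment, $\sum_i i|\pi_i|<\infty$, and $\omega=\sum_i\pi_i>0$.

**Assumption 2.** The controls are non-random and fixed in number. The projection $P_z$ on the span of the detrended controls satisfies $\max_j\|P_ze_j\|=O(T^{-\eta})$ for some $\eta\in(0,1/3]$.

**Assumption 3.** The errors are Gaussian and their spectral density is everywhere positive.

Assumption 2 says that the controls do not themselves resemble a trend. It holds, for example, for sinusoids of fixed nonzero frequencies. Assumption 3 is used only to bound what other procedures can do.

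Let $\hat u$ be the residual from regressing $x$ on the polynomials of degree less than $k$ and the controls. We use the Bartlett estimator and the break statistics
$$\hat\omega^2=\frac1T\sum_{s,t}\Big(1-\frac{|s-t|}{M}\Big)_+\hat u_s\hat u_t,\quad M=\lceil T^{1/3}\rceil,\qquad t_j=\frac{e_j'\hat u}{\hat\omega}.$$

### 2.3 Averaging over break dates

We measure dates on the log-odds scale $v(s)=\log\{s/(T-s)\}$, as is customary in change-point theory [10]. Write $v_j=v(j)$ and $I_j=[v(j-\tfrac12),v(j+\tfrac12))$. Let $w_j$ be the length of $I_j$, and let $L=\sum_jw_j=2\log T+O(1)$.

On this scale the break statistics are approximately stationary, with correlation
$$r_k(v)=(2k-1)\,e^{-|v|/2}\int_0^1(1-y)^{k-1}(1-e^{-|v|}y)^{k-1}\,dy. \tag{1}$$
Define
$$G_k(b)=\int_{\mathbb R}\big(e^{b\,r_k(v)}-1\big)\,dv,\qquad \Gamma_k=\min_{b>0}\frac{G_k(b)}{b^2},\qquad \lambda_k=\sqrt{\Gamma_k/2}. \tag{2}$$
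The ratio in (2) equals $\sum_{n\ge1}(b^{n-2}/n!)\int r_k^n$. It is strictly convex and diverges at zero and infinity, so it has a unique minimiser $b_k$. Put $a_k=\sqrt{b_k}$. Summing the series gives the following values.

| Alternative | $r_k(v)$ | $a_k$ | $\Gamma_k$ | $\lambda_k$ |
|---|---|---|---|---|
| Monotone, $k=1$ | $e^{-\lvert v\rvert/2}$ | 1.58 | 3.57 | 1.34 |
| Convex, $k=2$ | $\frac32e^{-\lvert v\rvert/2}-\frac12e^{-3\lvert v\rvert/2}$ | 1.48 | 5.50 | 1.66 |

The test statistic is
$$S_T=\frac1{\sqrt{L\,G_k(b_k)}}\sum_{j=1}^{T-k}w_j\Big\{\exp\big(a_kt_j-\tfrac12a_k^2\big)-1\Big\}. \tag{3}$$
The test $\varphi_T^*$ rejects when $S_T>z_\alpha$, where $\Phi(z_\alpha)=1-\alpha$ and $\Phi$ is the standard normal distribution function. No break dates are trimmed.

## 3 Results

### 3.1 How much acceleration is detectable?

A sequence of tests has asymptotic level $\alpha$ if the upper limit of its size is at most $\alpha$.

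**Theorem 1.** *Fix $k\ge1$, $\alpha\in(0,1)$ and $c>0$, and let $T\to\infty$.*

1. *Under Assumptions 1 and 2, $S_T$ converges in law to $N(0,1)$ under the null, and*
$$\liminf\beta_T(\varphi_T^*,c)\ge\Phi(\lambda_kc-z_\alpha).$$
2. *Under Assumptions 1–3, every sequence of tests $\varphi_T$ of asymptotic level $\alpha$ satisfies*
$$\limsup\beta_T(\varphi_T,c)\le\Phi(\lambda_kc-z_\alpha),$$
*even if it uses the true error covariance.*
3. *If the guaranteed power of a sequence in part 2 converges to this bound, then $E|\varphi_T-\varphi_T^*|\to0$ under the null.*

The statistic depends on neither $c$ nor $\alpha$. The reason that single breaks suffice is the following inequality, in which $r_k*\mu(v)=\int r_k(v-u)\,\mu(du)$.

**Theorem 2.** *For every $k\ge1$ and every finite nonnegative measure $\mu$ on $\mathbb R$,*
$$\int_{\mathbb R}\big(e^{r_k*\mu(v)}-1\big)\,dv\ \ge\ \Gamma_k\iint r_k(u-v)\,\mu(du)\,\mu(dv). \tag{4}$$
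*Equality holds for a single atom of mass $b_k$.*

The measure $\mu$ describes how the acceleration is distributed over time. Up to scaling, the left side of (4) is the shift it produces in the mean of $S_T$, and the double integral is $D^2$. No way of distributing the acceleration produces less shift per unit of $D^2$ than one break with an expected $t$-ratio of $a_k$.

Accordingly, the least favourable trends consist of about $D^2/a_k^2$ such breaks at widely separated random dates. For acceleration, each has an expected $t$-ratio of 1.48.

### 3.2 How much do other tests lose?

We make the comparison in the simplest setting. Let $\Pi$ be the projection on the cone generated by the $e_j$. The likelihood ratio test rejects for large values of $Q_T=\|\Pi x\|^2$.

**Theorem 3.** *Suppose that the errors are i.i.d. $N(0,1)$ and that there are no controls.*

1. *A test of asymptotic level $\alpha$ that depends only on a bounded number of linear combinations of the data, which may vary with $T$, has $\limsup\beta_T\le\alpha$. This remains true when $c\sqrt{\log T}$ is replaced by any positive sequence that is $o(\log T)$.*
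2. *For $k\in\{1,2\}$, the level-$\alpha$ likelihood ratio test has guaranteed power*
$$\Phi\big(c\sqrt{\log T}/s_T-z_\alpha\big)+o(1),$$
*where $s_T^2$ is the null variance of $Q_T$. For $k=1$, $s_T^2\sim3\log T$. For $k=2$, $s_T^2\ge(8/17-o(1))\log T$.*

Part 1 covers the quadratic and linearithmic tests with known variance. For one contrast and $k=1$ it is contained in [1].

Define efficiency as the ratio of the values of $c$ at which two tests guarantee the same power. By part 2, the asymptotic efficiency of Bartholomew's test is
$$\sqrt{2/(3\Gamma_1)}\approx0.43.$$
That of the convex likelihood ratio test is at most $\sqrt{17/(4\Gamma_2)}\approx0.88$. Neither test is asymptotically minimax.

### 3.3 Can a detected acceleration be dated?

For large $c$, every trend in $\mathcal A_T(c)$ is detected with limiting probability close to one. Even so, it may be impossible to name any date near which the trend changes.

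**Theorem 4.** *Under Assumptions 1–3, for every $k\ge1$ and $c>0$ there are probability distributions on $\mathcal A_T(c)$ with the following property. If $h$ is drawn from them, every estimator $\hat\jmath$ satisfies*
$$P\big\{|v_{\hat\jmath}-v_j|\le(\log T)^{1/4}\text{ for some }j\text{ with }(\Delta^kh)_j\ne0\big\}\to0 .$$

## 4 Discussion and implications

Detection and dating place different demands on a test. The objection to break tests in [19] concerns the meaning of the estimated date, and Theorem 4 shows that, at the detection boundary, no procedure can guarantee a meaningful one. For detection, Theorem 1 shows that any test with the best guarantee over accelerating trends must agree asymptotically, under the null, with a break test. A rejection by $S_T$ is evidence of acceleration, and does not indicate that a discrete event occurred.

Three qualifications apply. First, the criterion is worst-case power. A test built on the correct shape needs only $D$ of order one, and is preferable when that shape is known. Second, the results concern one estimation window, and not monitoring over expanding windows. Third, the asymptotics are in $\log T$ and are therefore slow. At the length of the instrumental record, the power formula should not be used as a numerical approximation, and critical values for (3) should be simulated. We make no empirical claim about that record.

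## Supplementary Material

We fix $k$, drop it as a subscript, write $G=G_k(b_k)=\Gamma b^2$, and scale the data so that $\omega=1$. The positive constants $C$ and $c_0$ may change between occurrences, and do not depend on $T$ or $h$. Put
$$n_j=\min(j,T-j),\qquad I=\bigcup_jI_j,\qquad R=L^{1/5},\qquad I(R)=\{v:|v|\le\log T-R\}.$$
Then $w_j\asymp1/n_j$, and $n_j\ge c_0e^R$ whenever $I_j$ meets $I(R)$. Note that $e^{-c_0R}$ vanishes faster than any power of $L$.

### Theoretical background

#### The sharp inequality

**Lemma 1.** *The function $r$ is a correlation function, $e^{-|v|/2}\le r(v)\le2e^{-|v|/2}$, and $\log r$ is Lipschitz. Moreover, for all $s$ and $t$,*
$$r(t+s)+r(t-s)\ge2\,r(t)\,r(s). \tag{5}$$

*Proof.* The integral in (1) lies between $1/(2k-1)$ and $1/k$, and is a polynomial in $e^{-|v|}$. This gives the bounds and the Lipschitz property. Let
$$\kappa(s)=\sqrt{2k-1}\,e^{-s/2}(1-e^{-s})^{k-1}\mathbf 1\{s>0\}.$$
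The substitution $y=e^{-s}$ shows that $r(v)=\int\kappa(s)\kappa(s+v)\,ds$. It also turns the Fourier transform of $\kappa$ into a beta integral. Hence $r$ has a spectral density proportional to
$$\prod_{l=1}^k\{\xi^2+(l-\tfrac12)^2\}^{-1}.$$
Each factor is the Laplace transform, in $\xi^2$, of a nonnegative function, and so is the product. The spectral density is therefore a scale mixture of Gaussian densities. Thus $r(v)=Ee^{-\Theta v^2}$ for some random variable $\Theta>0$, and
$$\tfrac12\{r(t+s)+r(t-s)\}=E\big[e^{-\Theta t^2}e^{-\Theta s^2}\cosh(2\Theta ts)\big]\ge E\big[e^{-\Theta t^2}e^{-\Theta s^2}\big]\ge r(t)r(s).$$
The last step holds because two decreasing functions of $\Theta$ have nonnegative covariance. ∎

We prove Theorem 2 in a stronger form, which will let us control variances. The function $(e^y-1)/y$ is increasing and convex on $[0,\infty)$. Let $\phi$ agree with it on $[0,b]$ and follow its tangent at $b$ thereafter. Put $\psi(y)=y\phi(y)$. For $y\ge0$,
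$$0\le\psi(y)\le e^y-1,\qquad \psi(y)\le C(y+y^2).$$

*Proof of Theorem 2.* Let $g=r*\mu$. We show that
$$\int\psi(g(v))\,dv\ge\Gamma\int g\,d\mu , \tag{6}$$
which implies (4). Expanding the factor $g$ in $\psi(g)=g\,\phi(g)$ and using the symmetry of $r$ gives
$$\int\psi(g)=\int\mu(du)\int r(s)\,\frac{\phi(g(u+s))+\phi(g(u-s))}2\,ds .$$
Integrating (5) against $\mu$ gives $g(u+s)+g(u-s)\ge2g(u)r(s)$. Since $\phi$ is convex and increasing,
$$\int\psi(g)\ge\int H(g(u))\,\mu(du),\qquad H(y):=\int r(s)\,\phi(y\,r(s))\,ds .$$

The function $H$ is convex and continuously differentiable. On $(0,b]$ it equals $G_k(y)/y$, because $r\le1$. The definition of $b$ and its first-order condition give $H(b)=\Gamma b$ and $H'(b)=\Gamma$. By convexity, $H(y)\ge\Gamma y$ for all $y\ge0$, which proves (6). For an atom of mass $b$, both sides of (4) equal $G$. ∎

#### The break regressors

**Lemma 2.** *Uniformly in $i$, $j$, $v\in I_i$ and $v'\in I_j$, the ratio $e_i'e_j/r(v-v')$ lies in $[c_0,C]$ and equals $1+O(n_i^{-1/2}+n_j^{-1/2})$. Also, $\|\tilde f_j\|^2\asymp n_j^{2k-1}$.*

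*Proof.* Let $A$ be the matrix of $\Delta^k$. The $\tilde f_j$ are the columns of $A'(AA')^{-1}$, so their Gram matrix is $(AA')^{-1}$. This inverse is given in [13]. For $i\le j$,
$$\tilde f_i'\tilde f_j=\binom{i+k-1}{k}\binom{j+k-1}{k}\sum_{l=j}^{T-k}\frac{\binom{l-i+k-1}{k-1}\binom{l-j+k-1}{k-1}}{\binom{l+k-1}{k}\binom{l+2k-1}{k}}. \tag{7}$$
We compare it with $K(i,j)$, where for real $s\le s'$,
$$K(s,s')=\frac{(ss')^k}{(k-1)!^2}\int_{s'}^T\frac{(u-s)^{k-1}(u-s')^{k-1}}{u^{2k}}\,du .$$

The $l$th term of (7) and the contribution of $[l,l+1]$ to $K(i,j)$ are both of exact order
$$(ij)^k(l-i+1)^{k-1}(l-j+1)^{k-1}l^{-2k}.$$
The integral has $k-1$ additional unit intervals, each of the order of the last term. Hence $\tilde f_i'\tilde f_j\asymp K(i,j)$.

For the relative error we may take $n_j$ large. When $l-j\ge\sqrt{n_j}$, corresponding terms have ratio $1+O(i^{-1}+n_j^{-1/2})$. Each earlier term is $O(1/n_j)$ times the total, by comparison with the terms having $n_j/2\le l-j<n_j$. The same holds for each additional interval, by comparison with the terms having $l\ge(T+j)/2$. Thus
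$$\tilde f_i'\tilde f_j=K(i,j)\{1+O(n_i^{-1/2}+n_j^{-1/2})\}.$$

Put $p=1/s-1/T=e^{-v(s)}/T$, and define $p'$ likewise. The substitution $y=1/u-1/T$ gives
$$K(s,s')=\frac{(ss')^{2k-1}}{(k-1)!^2}\int_0^{p'}(p-y)^{k-1}(p'-y)^{k-1}\,dy .$$
Hence $K(s,s)$ is proportional to $\{s(T-s)/T\}^{2k-1}$, and the correlation associated with $K$ is exactly $r(v(s)-v(s'))$. Finally, moving an argument of $r$ within $I_j$ changes $\log r$ by $O(1/n_j)$. ∎

Let $T\to\infty$ with $i/T$ and $j/T$ converging, and rescale. This shows that $K$ is the Gram kernel in $L^2(0,T)$ of the detrended functions $u\mapsto(u-s)^{k-1}\mathbf 1\{u>s\}/(k-1)!$.

#### Gaussian approximation

Write $Z_j=e_j'\varepsilon$.

**Lemma 3.** *Under Assumption 1, the errors can be defined jointly with a centred stationary Gaussian process $X$ with covariance $r$ so that, for some $\Xi=O_p(1)$,*
$$|Z_j-X(v)|\le\Xi\,n_j^{-1/6}\qquad\text{for all }j\text{ and all }v\in I_j .$$

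*Proof.* The variable $\Xi$ may change between occurrences. By the Beveridge–Nelson decomposition [17], $\varepsilon_t=\zeta_t+\bar\varepsilon_{t-1}-\bar\varepsilon_t$, where $\bar\varepsilon$ is stationary with a finite fourth moment. By [15], the sum of the first $n$ terms of an i.i.d. sequence distributed as $\zeta$ can be coupled with Brownian motion with error $o(n^{1/4})$ almost surely.

Apply this forwards from $t=1$ to the first half of the sample, and independently backwards from $t=T$ to the second half. Joining the increments gives a Brownian motion $W$ on $[0,T]$ with
$$\Big|\sum_{s\le t}\varepsilon_s-W(u)\Big|\le\Xi(1+u)^{1/3}\quad(|t-u|\le k),\qquad |W(u)|\le\Xi(1+u)^{2/3}. \tag{8}$$
The same bounds hold in reversed time.

Let $\hat p$ and $p_W$ be the polynomials of degree less than $k$ fitted to $\varepsilon$ and to $dW$. Summation by parts in (8) shows that $\sum_t(t/T)^l\varepsilon_t$ and $\int(u/T)^l\,dW(u)$ differ by $O_p(T^{1/3})$ for $l<k$. The two Gram matrices of these monomials, divided by $T$, differ by $O(1/T)$. Therefore
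$$\sup|\hat p-p_W|=O_p(T^{-2/3}),\qquad \sup|p_W|=O_p(T^{-1/2}).$$
It follows that (8) also holds for the partial sums of $\tilde\varepsilon$ and for $\tilde W(u)=W(u)-\int_0^up_W$, in both directions of time.

Now $(-1)^k\tilde f_j'\varepsilon$ is the $k$-fold partial sum of $\tilde\varepsilon$ at $j$. Let $(-1)^kN(s)$ be the $(k-1)$-fold integral of $\tilde W$ at $s$. The process $N$ has covariance $K$. Hence $X(v(s))=N(s)/K(s,s)^{1/2}$ has covariance $r$.

Let $j\le T/2$ and $|s-j|\le\frac12$. Summing the detrended version of (8) $k-1$ times gives
$$|\tilde f_j'\varepsilon-N(s)|\le\Xi\,j^{k-2/3},\qquad |N(s)|\le\Xi\,j^{k-1/3}.$$
The normalisers $\|\tilde f_j\|$ and $K(s,s)^{1/2}$ are of order $j^{k-1/2}$, and their ratio is $1+O(j^{-1/2})$. Dividing gives the claim. For $j>T/2$, use the same argument in reversed time. ∎

Define
$$Y(v)=e^{aX(v)-b/2},\qquad y_j=e^{aZ_j-b/2},\qquad S_T^0=(LG)^{-1/2}\int_I(Y-1).$$
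The process $Y$ has mean one and covariance $e^{br}-1\ge0$, which integrates to $G$. Consequently, for non-random $q$,
$$\operatorname{Var}\int qY\le G\int q^2. \tag{9}$$

The Breuer–Major theorem gives asymptotic normality of time averages of a square-integrable function of a stationary Gaussian process with integrable covariance (see [8]). Here it gives
$$\ell^{-1/2}\int_0^\ell(Y-1)\Rightarrow N(0,G)\qquad(\ell\to\infty), \tag{10}$$
and the variances converge as well. In particular, $S_T^0\Rightarrow N(0,1)$.

By Lemma 3, $|y_j-Y(v)|\le O_p(1)\,n_j^{-1/6}Y(v)$ uniformly in $j$ and $v\in I_j$. Since $\sum_jw_jn_j^{-1/6}\le C$,
$$\sum_jw_jy_j=L+\sqrt{LG}\,S_T^0+O_p(1). \tag{11}$$

### Size and power of the test

*Proof of Theorem 1, part 1.* Take any sequence of trends with $\tilde h=\sum_j\mu_je_j$ and $\mu_j\ge0$. Write $D=D(h)$, $g_j=e_j'\tilde h\ge0$ and $g^*=\max_jg_j$.

Let $U$ be an interval of unit length that contains some $v_i$. By Lemma 2, $g_i\ge c_0\sum_{v_j\in U}\mu_j$. Hence
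$$\sum_{v_j\in U}\mu_j\le Cg^*,\qquad \sum_j\mu_j\le CLg^*,\qquad D^2=\sum_j\mu_jg_j\le CL(g^*)^2. \tag{12}$$

We first account for estimation. We have $\hat u=\tilde h+\tilde\varepsilon-P_z(\tilde h+\varepsilon)$, whatever the value of $\gamma$. A projection of $\varepsilon$ of bounded rank has norm $O_p(1)$, so $\|\hat u-\varepsilon\|\le D+O_p(1)$.

As a function of the residual vector, $\hat\omega$ is a seminorm bounded by $(M/T)^{1/2}\|\cdot\|$. Its square, evaluated at $\varepsilon$, has bias $O(1/M)$ and variance $O(M/T)$ under Assumption 1 [2]. Together with Assumption 2, this gives, uniformly in $j$,
$$e_j'\hat u=g_j+Z_j+O_p\{T^{-\eta}(1+D)\},\qquad \hat\omega=1+O_p\{T^{-\eta}(1+D)\}. \tag{13}$$
By passing to subsequences, it suffices to treat two cases.

*Case 1: $g^*\ge L^{1/10}$.* Let $j^*$ attain $g^*$, and consider the indices with $|v_j-v_{j^*}|\le1$. Their weights sum to at least $c_0$. Lemmas 1 and 2 give $g_j\ge c_0g^*$ for all of them, and Lemma 3 gives $\max|Z_j|=O_p(1)$ over them. By (12) and (13), with probability tending to one they all satisfy
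$$t_j\ge c_0\min(g^*,T^{\eta/2})\ge c_0L^{1/10}.$$
The sum in (3) is then at least $c_0\exp(c_0L^{1/10})-L$, so the power tends to one.

*Case 2: $g^*<L^{1/10}$.* Here $D\le CL$ by (12), and $\max_j|Z_j|=O_p(L)$ by Lemma 3. Thus (13) gives $t_j=g_j+Z_j+O_p(T^{-\eta/2})$ uniformly, and
$$\sum_jw_je^{at_j-b/2}=\{1+O_p(T^{-\eta/2})\}\Big\{\sum_jw_jy_j+\sum_jw_jy_j(e^{ag_j}-1)\Big\}. \tag{14}$$
Under the null every $g_j$ is zero. Then (11) gives $S_T=S_T^0+o_p(1)$, which proves the null limit.

Now let $h\in\mathcal A_T(c)$. We discard the part of the trend near the ends of the sample. Let $\mathcal J=\{j:v_j\in I(2R)\}$ and $\mu^\circ=\sum_{j\in\mathcal J}\mu_j\delta_{v_j}$. The other indices occupy $O(R)$ unit intervals, so (12) gives
$$\sum_{i,j\in\mathcal J}\mu_i\mu_je_i'e_j\ge D^2-2\sum_{j\notin\mathcal J}\mu_jg_j\ge D^2-CL^{2/5}=(1-o(1))D^2 .$$
By Lemma 2 there are non-random $\theta=\theta_T\to1$ such that
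$$\iint r(u-v)\,\mu^\circ(du)\,\mu^\circ(dv)\ge\theta D^2,\qquad g_j\ge\theta\,(r*\mu^\circ)(v)\quad\text{for }v\in I_j\cap I(R).$$

Put $F=r*(a\theta\mu^\circ)$. Outside $I(R)$, both the supremum and the integral of $F$ are $O(L^2e^{-R/2})$. Hence (6) gives
$$\nu:=\int_{I(R)}\psi(F)\ge\Gamma b\,\theta^3D^2-o(1)\ge(1-o(1))\,\Gamma b\,c\sqrt{\log T}.$$
On $I(R)$ we have $F\le aL^{1/10}$, and so $\psi(F)\le CL^{1/5}$. By (9), the variable $\int_{I(R)}\psi(F)Y$ has mean $\nu$ and variance at most $CL^{1/5}\nu=o(\nu^2)$.

Lemma 3 gives $y_j/Y(v)\to_p1$ uniformly over $v\in I_j\cap I(R)$. All terms of the last sum in (14) are nonnegative, so
$$\sum_jw_jy_j(e^{ag_j}-1)\ge(1-o_p(1))\int_{I(R)}\psi(F)Y\ge(1-o_p(1))\,\Gamma b\,c\sqrt{\log T}.$$
Insert this and (11) in (14). Since $\sqrt{LG}\sim b\sqrt{2\Gamma\log T}$,
$$S_T\ge S_T^0+\lambda c-o_p(1).$$
The sequence of trends was arbitrary, and the claim follows. ∎

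### The least favourable trends

*Proof of Theorem 1, parts 2 and 3.* By translation we may work at the null point $h=0$, $\gamma=0$. Put $\tau=\lambda c$ and $m=\lceil c\sqrt{\log T}/b\rceil$.

Divide $I(R)$ into $m$ equal intervals, and delete an initial segment of length $R$ from each. This leaves blocks $B_1,\dots,B_m$ of length $\ell\sim L/m$, with
$$mG/\ell\to\tau^2,\qquad \sqrt{LG}/\ell\to\tau .$$
Draw $V_i$ uniformly and independently from $B_i$, define $j_i$ by $V_i\in I_{j_i}$, and set
$$h=a\sum_{i=1}^me_{j_i}. \tag{15}$$
Lemmas 1 and 2 give $mb\le\|h\|^2\le mb+Cm^2e^{-R/2}$. In particular, $h\in\mathcal A_T(c)$.

We next deal with serial correlation. Let $\Omega$ be the error covariance matrix and $\sigma_l$ the autocovariances. Then $\sum_l\sigma_l=1$ and $\sum_l|l\sigma_l|<\infty$.

Up to a polynomial, $f_j$ is supported on at most $n_j$ points and is $O(n_j^{k-1})$ there. Lemma 2 therefore gives $\max_t|e_j(t)|\le Cn_j^{-1/2}$. The sequence $e_j$ consists of two polynomial pieces. Extended by zero to $\mathbb Z$, it thus has total variation $O(n_j^{-1/2})$. Consequently,
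$$\|\Omega e_j-e_j\|\le\sum_l|\sigma_l|\,\|e_j(\cdot-l)-e_j\|\le Cn_j^{-1/2},\qquad \|\Omega h-h\|\le Cme^{-R/2}.$$

By Assumption 3, $\Omega^{-1}$ has bounded norm. The total variation distance between $N(h,\Omega)$ and $N(\Omega h,\Omega)$ therefore tends to zero, uniformly in $V=(V_1,\dots,V_m)$. We may work with the latter law. Its likelihood ratio against the null is
$$\Lambda_V=\exp(h'x-\tfrac12h'\Omega h),\qquad h'\Omega h=mb+o(1).$$

Under the null, Lemma 3 gives, uniformly in $V$,
$$\Lambda_V=(1+o_p(1))\prod_iY(V_i). \tag{16}$$
Averaging over $V$ yields the likelihood ratio of the mixture,
$$\Lambda=(1+o_p(1))\prod_i(1+\xi_i),\qquad \xi_i=\frac1\ell\int_{B_i}(Y-1).$$

To expand the product, represent $X$ as a moving average of white noise with the kernel $\kappa$ of Lemma 1. Let $X^R$ be the process obtained by truncating the kernel at $R$. Put $Y^R=\exp(aX^R-\frac b2\operatorname{Var}X^R)$, and define $\xi_i^R$ accordingly. The $\xi_i^R$ are i.i.d., and $E(\xi_i-\xi_i^R)^2\le Ce^{-R}$.

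By (10) and the convergence of variances, the variables $\ell(\xi_1^R)^2$ are uniformly integrable, with mean tending to $G$. The weak law for triangular arrays gives
$$\sum_i\xi_i^2\to_p\tau^2,\qquad \max_i|\xi_i|\to_p0 .$$
The part of $I$ outside the blocks has length $O(mR)=o(L)$, so (9) gives $\sum_i\xi_i=\tau S_T^0+o_p(1)$. Hence, under the null,
$$\log\Lambda=\tau S_T-\tfrac12\tau^2+o_p(1). \tag{17}$$

Both $\Lambda$ and its lognormal limit have mean one, so $\Lambda$ is uniformly integrable. Therefore $E_0\varphi_T^*\Lambda\to\Phi(\tau-z_\alpha)$.

Let $k_\alpha=\exp(\tau z_\alpha-\tau^2/2)$. By (17), $\varphi_T^*=\mathbf 1\{\Lambda>k_\alpha\}$ with probability tending to one. For any $\varphi_T$ of asymptotic level $\alpha$, it follows that
$$
\begin{aligned}
E_0(\varphi_T^*-\varphi_T)\Lambda&=E_0(\varphi_T^*-\varphi_T)(\Lambda-k_\alpha)+k_\alpha E_0(\varphi_T^*-\varphi_T)\\
&\ge E_0|\varphi_T^*-\varphi_T|\,|\Lambda-k_\alpha|-o(1).
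\end{aligned}
$$
Guaranteed power is at most average power, so $\beta_T(\varphi_T,c)\le E_0\varphi_T\Lambda+o(1)$. This proves part 2.

If the bound is attained, then $E_0|\varphi_T^*-\varphi_T|\,|\Lambda-k_\alpha|\to0$. The limit law of $\Lambda$ has no atom at $k_\alpha$, and part 3 follows. ∎

*Proof of Theorem 4.* Use the distribution (15), and again replace $N(h,\Omega)$ by $N(\Omega h,\Omega)$. The event in the theorem requires some $V_i$ to lie in a data-dependent interval $U$ of length $O(L^{1/4})$. Its probability is at most $E_0\Lambda'+o(1)$, where $\Lambda'$ is the average over $V$ of $\Lambda_V\mathbf 1\{V_i\in U\text{ for some }i\}$. By (16),
$$\Lambda'\le(1+o_p(1))\,\Lambda\sum_i\frac{\int_{B_i\cap U}Y}{\ell(1+\xi_i)}=O_p\big(L^{-1/4}\sup_IY\big).$$
Since $E\sup_{[0,1]}Y^8<\infty$, we have $\sup_IY=O_p(L^{1/8})$. Thus $\Lambda'\to_p0$. As $\Lambda'\le\Lambda$ and $\Lambda$ is uniformly integrable, $E_0\Lambda'\to0$. ∎

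### Comparison with other tests

*Proof of Theorem 3.* Lemmas 1 and 2 give $\max_i\sum_jw_je_i'e_j\le C$. By the Schur test, for every vector $u$,
$$\sum_jw_j(e_j'u)^2\le C\|u\|^2. \tag{18}$$

For part 1, let $P$ be the projection on the span of the linear combinations used by the test. Applying (18) to an orthonormal basis of that span shows that $\|Pe_j\|^2\le C/L$ for some $j$. For $h=De_j$ with $D^2=o(L)$, the law of $Px$ approaches its null law in total variation. This proves part 1.

For part 2, write $Q(x)=\|\Pi x\|^2$ and $d_T=EQ(\varepsilon)$. We use four known facts.

- The null law of $Q$ is $\chi^2_N$ with a random number of degrees of freedom $N$, so $s_T^2=2d_T+\operatorname{Var}N$ [18].
- For $k=1$, $N+1$ is distributed as the number of cycles of a uniform permutation of $T$ elements [18]. Hence $d_T\sim\log T$ and $s_T^2\sim3\log T$.
- For $k=2$, $d_T\le8\log(eT)$ [6, Theorem 4.1].
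- For any sequence of closed convex cones with $d_T\to\infty$, $(Q(\varepsilon)-d_T)/s_T\Rightarrow N(0,1)$ [12].

We also need a lower bound on $d_T$ for $k=2$. The vector $u=\sum_jw_j(Z_j)_+e_j$ lies in the cone, so $Q(\varepsilon)\ge2s\,u'\varepsilon-s^2\|u\|^2$ for every $s\ge0$. We have $Eu'\varepsilon=L/2$ and
$$E(Z_i)_+(Z_j)_+\le E\Big(\frac{Z_i+Z_j}2\Big)_+^2=\frac{1+e_i'e_j}4 .$$
Since $\int(r_2+r_2^2)=\frac{16}3+\frac{19}6=\frac{17}2$, Lemma 2 gives $E\|u\|^2\le(17/8+o(1))L$. Optimising over $s$ yields $d_T\ge(2/17-o(1))L$. Hence $s_T^2\ge(8/17-o(1))\log T$, and the normal limit applies for both values of $k$.

Finally, for $\tilde h$ in the cone,
$$Q(\varepsilon)+2\tilde h'\varepsilon+D^2\ \le\ Q(h+\varepsilon)\ \le\ Q(\varepsilon)+2\tilde h'\Pi\varepsilon+D^2. \tag{19}$$
The left inequality holds because adding $\tilde h$ cannot increase the distance to the cone. The right one holds because $Q$ is the squared distance to the polar cone, which contains $\varepsilon-\Pi\varepsilon$.

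For every $h\in\mathcal A_T(c)$, the left side of (19) exceeds $Q(\varepsilon)$ by at least $(1-o_p(1))\,c\sqrt{\log T}$. Conversely, (18) and $d_T\le CL$ give an index $j$ with $E(e_j'\Pi\varepsilon)^2\le C$. Take $h=De_j$ with $D^2=c\sqrt{\log T}$. The right side of (19) then exceeds $Q(\varepsilon)$ by $c\sqrt{\log T}+o_p(s_T)$. The normal limit of $Q(\varepsilon)$ gives the stated guaranteed power. ∎
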